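# ArcSAg: Full Inference Robustness in Secure Aggregation with Heterogeneous Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

HeteroSAg, due to Elkordy and Avestimehr, lets the users of a federated learning system take part in secure aggregation with different quantizers, at the price of revealing partial sums. Its main theorem states an inference robustness of $\frac{G-1}{G}$ or $\frac{G-2}{G}$ for $G$ groups. We propose *ArcSAg*, which attains inference robustness $1$ for arbitrary per-user alphabet sizes $M_1,\dots,M_N$, and is secure when the server colludes with any set of users. We prove that the least mean squared error of a secure one-round protocol with independent keys is, up to absolute constants,
$$\inf_{q\ge1}\Big(\frac1q+\sum_{i:\,M_i<q}\frac1{M_i^2}\Big),$$
and that ArcSAg attains it. A grouped version of ArcSAg sends no more bits than HeteroSAg. For groups of moderate size, it reaches robustness $1-1/m$, where $m$ is the model size. We also show that the exact robustness of HeteroSAg is $1-1/p$, where $p$ is the least prime factor of $G$.

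## 1 Introduction

In each round of federated learning, $N$ users compute updates $\mathbf x_1,\dots,\mathbf x_N\in\mathbb R^m$, and a server needs their average
$$\bar{\mathbf x}=\frac1N\sum_{i=1}^N\mathbf x_i .$$
The secure aggregation protocol SecAg [2] hides the updates behind masks that cancel in the sum. All users work with one modulus, so a user on a slow link uploads as much as a user on a fast one.

Elkordy and Avestimehr [1] removed this restriction. Their scheme HeteroSAg divides the users into $G$ groups and the model into $G$ segments, and runs SecAg on each segment within single groups or pairs of groups. The server thereby learns some sums over proper subsets of the users. The *inference robustness* $\delta$ is the fraction of segments that remain undecodable for the most exposed subset. Theorem 1 of [1] states that $\delta=\frac{G-1}G$ for odd $G$ and $\delta=\frac{G-2}G$ for even $G$. This leaves three questions.

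- (Privacy) Is $\delta=1$ compatible with heterogeneous quantization?
- (Bandwidth) How large can $\delta$ be without sending more than HeteroSAg does?
- (Accuracy) What is the least error of a fully secure protocol, given each user's rate?

### 1.1 Main contributions

1. ArcSAg has $\delta=1$ for every choice of alphabet sizes, with no divisibility conditions. The distribution of the server's view depends only on the unquantized sum (Theorem 1).
2. Within the bandwidth of HeteroSAg, grouped ArcSAg has $\delta=1-1/Z$. The number of segments $Z\le m$ may be exponential in the group size (Theorem 2).
3. The error of ArcSAg is optimal up to an absolute constant for all $N$, $m$ and $M_1,\dots,M_N$ (Theorem 3). For scalar inputs at high resolution, its leading constant is optimal too (Theorem 4).
4. The value in [1, Theorem 1] is too large for every composite $G\ge6$. Proposition 1 gives the exact value.

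### 1.2 Related works

Pairwise cancelling masks are those of SecAg [2]. Jaramillo-Velez et al. [3] draw such masks uniformly from a circle. They transmit real numbers and do not study per-user rate constraints.

Subtractive dithering is classical [4], and has been combined with secure aggregation in [5]. Krithivasan and Pradhan [6] recover a linear function of several sources using different fine lattices and a common coarse lattice, without a secrecy requirement. The continuous mode of ArcSAg combines these ideas with the circular masks of [3]. Its discrete mode uses the closure of Poisson laws under addition. Related noise distributions serve differential privacy in the Skellam and Poisson binomial mechanisms [7, 8].

The closest lower bound we know is that of Chen, Özgür, Cormode and Bharadwaj [9, Lemma 3.2]: the entropy of each message is at least the rate-distortion function of the sum. In our setting this gives an error of order at least $\max_iM_i^{-2}$, which can be smaller than the optimum by a factor of order $N$. We apply their entropy argument along a chain of coalitions, and then add up the errors of disjoint sets of users. The recent converse in [10] concerns a different problem, the layered release of modular sums.

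## 2 Background

In SecAg, each user in a set $S$ rounds its update stochastically to $K$ levels. It then adds pairwise masks modulo $|S|(K-1)+1$. Summing the messages removes the masks.

HeteroSAg has $G\ge2$ groups of $n=N/G$ users, indexed by $\mathbb Z_G$. By [1, Algorithm 1], distinct groups $g,g'$ run SecAg together on segment $l$ exactly when
$$g+g'\equiv l+1\pmod G. \tag{1}$$
They use the coarser of their two quantizers. A group with $2g\equiv l+1$ runs SecAg alone.

Write $K_i(c)\ge2$ for the number of levels that user $i$ applies to coordinate $c$. The corresponding symbol has $n(K_i(c)-1)+1$ or $2n(K_i(c)-1)+1$ possible values. For inputs in $[0,1]^m$, Lemma 1 of [1] bounds the mean squared error of the average by
$$\sigma^2=\frac1{4N^2}\sum_{i=1}^N\sum_{c=1}^m\frac1{(K_i(c)-1)^2}. \tag{2}$$

## 3 Problem Formulation

### 3.1 System model

Let $\mathcal N=\{1,\dots,N\}$ with $N\ge2$. We rescale the updates so that $\mathbf x_i\in[0,1]^m$. Logarithms are to base 2.

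A protocol uses finitely many mutually independent random variables, called *keys*, which are independent of the inputs. Each key is held by a fixed nonempty set of parties. This covers private randomness, pairwise masks, group keys and public randomness. We treat masks as truly random and do not count the cost of agreeing on them.

User $i$ sends one message $Y_i$, a function of $\mathbf x_i$ and its keys. The message lies in a set of size at most $M_i^m$, where $M_i$ is a positive integer. It thus costs $\log M_i$ bits per coordinate, and may encode the coordinates jointly. The server computes an estimate $\hat{\mathbf x}$ from the messages and its own keys.

**Threat model.** The parties follow the protocol, but the server may collude with users. Let $A\subseteq\mathcal N$ be the nonempty set of users who do not collude. A key is *internal* to $A$ if all its holders are users in $A$. Let $O_A$ be the collection of all other keys, and let $Y_A=(Y_i)_{i\in A}$. Apart from its own inputs, the coalition sees
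$$V_A=(O_A,Y_A).$$

**Definition 1.** A protocol is *secure* if, for every $A$, the law of $V_A$ depends on the inputs only through $\sum_{i\in A}\mathbf x_i$. It is *masking* if, for every $A$ and $i\in A$, the law of $(O_A,Y_{A\setminus\{i\}})$ does not depend on the inputs.

Every secure protocol is masking (Lemma 1). So is SecAg over all $N$ users, with any local quantizer. We construct secure protocols and prove the lower bound for all masking protocols.

### 3.2 Challenges

**Example 1.** Suppose user 1 quantizes to $\{0,1\}$ and user 2 to $\{0,\frac13,\frac23,1\}$. Even if the server learned only the sum of the quantized values, it would learn the value of user 2 modulo 1. Making masks with different moduli cancel is therefore not enough.

**Example 2.** Take $G=6$ in (1). The groups $\{0,2,4\}$ split as $\{0,2\},\{4\}$ on segment 1, as $\{0,4\},\{2\}$ on segment 3, and as $\{2,4\},\{0\}$ on segment 5. Their sum is decodable on three of the six segments, so $\delta\le\frac12<\frac{G-2}G$.

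### 3.3 Performance metrics

A *segment grouping* divides the coordinates into $Z$ equal segments and assigns a partition $\Pi_l$ of $\mathcal N$ to segment $l$. On that segment, the server learns only the quantized or noisy sum of each block of $\Pi_l$. The block sums determine the sum over a set $S$ precisely when $S$ is a union of blocks.

**Definition 2** (Inference robustness [1]). Let $\alpha_S$ be the fraction of segments $l$ for which $S$ is a union of blocks of $\Pi_l$. Then
$$\delta=1-\max_{\emptyset\ne S\subsetneq\mathcal N}\alpha_S .$$

A secure protocol corresponds to the single block $\mathcal N$ on every segment, so it has $\delta=1$.

We measure accuracy by the worst-case error per coordinate,
$$\mathcal E=\sup_{\mathbf x_1,\dots,\mathbf x_N}\frac1m\,\mathbb E\|\hat{\mathbf x}-\bar{\mathbf x}\|^2 .$$
The results are stated in terms of
$$\Psi=\inf_{q\in\{1,2,\dots\}}\Big(\frac1q+\sum_{i:\,M_i<q}\frac1{M_i^2}\Big),\qquad \kappa=\sum_{i=1}^N\frac1{M_i}.$$

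## 4 The proposed ArcSAg

### 4.1 ArcSAg for heterogeneous quantization

All users mask on the same circle, and each applies its own quantizer *after* masking. We describe one coordinate. The other coordinates use independent keys. There are two modes.

- The *continuous mode* has a parameter $L>N$ and uses the group $\mathbb G=\mathbb R/L\mathbb Z$.
- The *discrete mode* has an integer parameter $q\ge1$. It uses $L=2N$, $\tau=L/q$ and $\mathbb G=\tau\mathbb Z/L\mathbb Z$.

We identify elements of $\mathbb G$ with their representatives in $[0,L)$.

**Step 1 (Keys).** Each pair $i<j$ shares a uniform $z_{ij}\in\mathbb G$ and sets $z_{ji}=-z_{ij}$. Each user also has a public uniform dither $w_i\in\mathbb G$.

**Step 2 (Rounding).** In the continuous mode, $\tilde x_i=x_i$. In the discrete mode, $\tilde x_i$ is $\tau$ times a privately sampled Poisson variable of mean $x_i/\tau$.

**Step 3 (Masking).** User $i$ computes
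$$u_i=\tilde x_i+w_i+\sum_{j\ne i}z_{ij}\ \bmod L .$$

**Step 4 (Quantization).** User $i$ has a fixed partition of $\mathbb G$ into arcs, and sends the index of the arc containing $u_i$. In the continuous mode, the arcs are $M_i$ equal subintervals of $[0,L)$. In the discrete mode, they are $\min\{M_i,q\}$ runs of at most $\lceil q/M_i\rceil$ consecutive points.

**Step 5 (Decoding).** Let $\hat u_i$ be the midpoint of the arc sent by user $i$. The server computes $y=\sum_i(\hat u_i-w_i)\bmod L$. In the continuous mode, $\hat s$ is the representative of $y$ in $[\frac{N-L}2,\frac{N+L}2)$. In the discrete mode, $\hat s=\operatorname{dist}(y,L\mathbb Z)$. The output is $\hat x=\hat s/N$.

### 4.2 Grouped ArcSAg for low bandwidth and Byzantine resilience

Users with different quantizers can now share a block, so the partitions can be chosen freely. Let $N=kb$, and let $\Pi_1,\dots,\Pi_Z$ be partitions of $\mathcal N$ into $k$ blocks of size $b$.

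On a coordinate $c$ of segment $l$, each block of $\Pi_l$ runs the continuous mode among its $b$ users, with
$$L=2b,\qquad M_i=2b\,(K_i(c)-1).$$
The server adds the $k$ decoded sums and divides by $N$.

As in [1], the server may instead take the coordinate-wise median of the block averages. If fewer than $k/2$ users are malicious, a strict majority of the blocks contain only honest users. The median then lies within the range of the averages decoded from those blocks.

### 4.3 Theoretical guarantees of ArcSAg

All proofs are in the appendices.

**Theorem 1** (Full inference robustness). *For all $N$, $m$ and $M_1,\dots,M_N$, both modes of ArcSAg are secure. In particular, $\delta=1$. Moreover:*

*(a) For a suitable $q$, the discrete mode has $\mathcal E\le2\Psi$.*

*(b) If $\kappa<1$ and $L\ge N/(1-\kappa)$, the continuous mode is unbiased, and on every input its error per coordinate equals*
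$$\frac{L^2}{12N^2}\sum_{i=1}^N\frac1{M_i^2}.$$

The baseline for comparison is the following corrected form of [1, Theorem 1].

**Proposition 1** (Exact robustness of HeteroSAg). *HeteroSAg has $\delta=1-1/p$, where $p$ is the least prime factor of $G$.*

For instance, the choice $G=75$ in the experiments of [1] gives $\delta=2/3$, not $74/75$.

**Theorem 2** (Robustness at low bandwidth). *Let $N=kb$ with $k\ge2$ and $b\ge4$. Let $Z$ divide $m$ and satisfy $Z\le k^{b-3}$. There are partitions for which grouped ArcSAg has*
$$\delta=1-\frac1Z .$$
*Its estimate is unbiased, and $\mathbb E\|\hat{\mathbf x}-\bar{\mathbf x}\|^2=\sigma^2/3$ with $\sigma^2$ as in (2). No grouping with $Z$ segments has larger $\delta$, unless every partition consists of a single block.*

**Remark 1.** For even $n\ge8$, take $b=n/2$. Every user then has a smaller alphabet than in HeteroSAg on every coordinate. One experiment in [1] has $N=100$, $G=5$ and $m=79510$. There we may take $Z=m$, and the exposed fraction $1-\delta$ falls from $1/5$ to $1/79510$. Subdividing the groups, as suggested in [1], cannot bring this fraction below $1/N$.

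These blocks are smaller than those of HeteroSAg, a difference that $\delta$ does not measure. Taking $b=n$ matches its smallest blocks, and costs at most one extra bit on a $1/G$ fraction of the coordinates.

**Theorem 3** (Optimal error). *For all $N$, $m$ and $M_1,\dots,M_N$, every masking protocol has $\mathcal E\ge2^{-49}\,\Psi$. Hence the least error of a secure protocol is $\Theta(\Psi)$, with absolute constants.*

We have not tried to optimize the constant.

**Remark 2.** If $\kappa\le1$, then $\sum_{M_i\ge q}M_i^{-2}\le1/q$ for all $q$, so $\Psi=\sum_iM_i^{-2}$. If $a\ge1$ users have alphabet size $M$ and the other alphabets tend to infinity, then $\Psi\to\min\{1/M,\ a/M^2\}$. Thus the errors of slow users add up until there are about $M$ of them. Beyond that point, it is better for all users to round to a common coarse grid.

**Remark 3** (The price of full security). Choosing $L=2N$ and $M_i=2N(K_i(c)-1)$ on coordinate $c$ gives $\delta=1$ and mean squared error $\sigma^2/3$. This costs at most $\log(2G)$ bits per coordinate more than HeteroSAg.

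An overhead of this size is necessary. With a bounded number of levels, HeteroSAg has alphabets of size $O(n)$ and $\mathcal E=O(1/N)$. If at least half of the users have $M_i\le M$, then $\Psi\ge\min\{1/M,\ N/(2M^2)\}$. A secure protocol with $\mathcal E=O(1/N)$ therefore needs alphabets of size $\Omega(N)$ for most users, which means $\log G-O(1)$ extra bits.

Theorem 3 uses the independence of the keys and protection against coalitions. At high resolution neither is needed, so the next result also covers the non-colluding server of [1].

**Theorem 4** (Sharp constant). *Allow arbitrarily correlated keys $\xi_0,\xi_1,\dots,\xi_N$, where the server holds $\xi_0$ and user $i$ holds $\xi_i$. Assume only that, for each $i$, the law of $(\xi_0,Y_{\mathcal N\setminus\{i\}})$ does not depend on the inputs. Then*
$$\mathcal E\ \ge\ \gamma_m\,2^{-2\eta(N^2\mathcal E)}\sum_{i=1}^N\frac1{M_i^2}.$$
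*Here $\gamma_1=\frac1{12}$, $\gamma_m=\frac1{2\pi e}$ for $m\ge2$, and $\eta$ is a universal function with $\eta(D)\to0$ as $D\to0$.*

*Consequently, as $N^2\sum_iM_i^{-2}\to0$, the continuous mode with $L=N/(1-\kappa)$ is optimal within a factor $1+o(1)$ for $m=1$. For every $m$ it is optimal within a factor $\pi e/6+o(1)$, where $\pi e/6<1.43$.*

Table 1 compares the schemes at equal numbers of levels. The factor $1/3$ in the error is the usual gain from subtractive dithering.

**Table 1.** Comparison for even $n\ge8$, with $K=K_i(c)$ and any divisor $Z$ of $m$ with $Z\le(2G)^{n/2-3}$.

| | HeteroSAg | Grouped ArcSAg, $b=n/2$ | ArcSAg |
|---|---|---|---|
| Inference robustness | $1-1/p$ | $1-1/Z$ | $1$ |
| Alphabet size | $n(K-1)+1$ or $2n(K-1)+1$ | $n(K-1)$ | $2N(K-1)$ |
| Mean squared error | at most $\sigma^2$ | $\sigma^2/3$ | $\sigma^2/3$ |
| Malicious users tolerated by the median | $\lceil G/4\rceil-1$ | $G-1$ | none |

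## 5 Conclusion

Quantizing after masking gives full inference robustness for arbitrary user rates. The resulting error is optimal up to an absolute constant among secure one-round protocols with independent keys. Within the bandwidth of HeteroSAg, the same idea reduces the exposed part of any subset's sum to as little as one coordinate. Outside the high-resolution regime, we have not determined the optimal error when a dealer supplies correlated keys or when coalitions are small.

## Appendix A: Proof of Theorem 1

The coordinates use independent keys, so it suffices to treat one of them.

**Security.** Fix $A$. The map
$$(z_{ij})_{i<j,\ i,j\in A}\ \longmapsto\ \Big(\sum_{j\in A\setminus\{i\}}z_{ij}\Big)_{i\in A}$$
is a continuous homomorphism into the subgroup of $\mathbb G^A$ of vectors with sum zero. It is onto, as one sees by using only the edges of a star. It therefore carries the uniform law to the uniform law.

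The dithers, and the masks with an endpoint outside $A$, belong to $O_A$. Given $O_A$ and $(\tilde x_i)_{i\in A}$, the vector $(u_i)_{i\in A}$ is thus uniform on the coset
$$\Big\{u\in\mathbb G^A:\ \sum_{i\in A}u_i\equiv\sum_{i\in A}\tilde x_i+\omega\pmod L\Big\},$$
where $\omega$ is a function of $O_A$.

The sum $\sum_{i\in A}\tilde x_i$ is independent of $O_A$. In the continuous mode it equals $\sum_{i\in A}x_i$. In the discrete mode it is $\tau$ times a Poisson variable of mean $\sum_{i\in A}x_i/\tau$. So the law of $(O_A,(u_i)_{i\in A})$ depends only on $\sum_{i\in A}x_i$. Since $V_A$ is a fixed function of this pair, the protocol is secure.

**Error.** Put $s=\sum_ix_i$ and $e_i=\hat u_i-u_i$. Because of the dithers, $u_1,\dots,u_N$ are independent, uniform on $\mathbb G$, and jointly independent of $(\tilde x_i)_i$. The $e_i$ are therefore independent of each other and of $(\tilde x_i)_i$. They have mean zero, because each arc is symmetric about its midpoint. The masks cancel, so
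$$y\equiv s+E\pmod L,\qquad E=\sum_i(\tilde x_i-x_i)+\sum_ie_i .$$

*(a)* The function $\operatorname{dist}(\cdot,2N\mathbb Z)$ is 1-Lipschitz and is the identity on $[0,N]$. Hence $|\hat s-s|\le|E|$. The Poisson part of $E$ has mean zero and variance $\tau s\le2N^2/q$.

If $M_i\ge q$, then $e_i=0$. Otherwise put $r=q/M_i>1$. Each arc has $\ell\le r+1$ points, and on that arc $e_i$ has variance
$$\frac{\tau^2(\ell^2-1)}{12}\le\frac{\tau^2(r^2+2r)}{12}\le\frac{\tau^2r^2}4=\frac{N^2}{M_i^2}.$$
It follows that
$$\mathcal E\le\frac2q+\sum_{i:\,M_i<q}\frac1{M_i^2}.$$
If the infimum defining $\Psi$ is attained, take a minimizer $q$. Otherwise $\Psi=\sum_iM_i^{-2}$, and we take any $q\ge2/\Psi$. In both cases $\mathcal E\le2\Psi$.

*(b)* Here $E=\sum_ie_i$, and $e_i$ is uniform on a centered interval of length $L/M_i$. Almost surely $|E|<L\kappa/2\le(L-N)/2$. So $s+E$ lies in the decoding interval, and $\hat s=s+E$. This estimate has mean $s$ and variance $\sum_iL^2/(12M_i^2)$. Dividing by $N^2$ gives the claim. ∎

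## Appendix B: Proof of Proposition 1

Only unions of groups can be unions of blocks, so we may regard $S$ as a nonempty proper subset of $\mathbb Z_G$. By (1), $S$ is a union of blocks on segment $l$ if and only if $S=(l+1)-S$.

If this holds for both $l$ and $l'$, then $S+(l-l')=S$. All such segments therefore lie in one coset of $H=\{h:S+h=S\}$. This is a proper subgroup of $\mathbb Z_G$, so $|H|\le G/p$ and $\alpha_S\le1/p$.

For $S=p\mathbb Z_G$, the condition holds exactly when $p$ divides $l+1$. This gives $\alpha_S=1/p$. ∎

## Appendix C: Proof of Theorem 2

Say that two partitions *conflict* if some nonempty proper subset of $\mathcal N$ is a union of blocks in both. By taking complements, we may assume that this subset consists of $j\le k/2$ blocks.

Fix a partition $\Pi$ into $k$ blocks of size $b$. Let $\Pi'$ be its image under a uniformly random permutation of $\mathcal N$. The image of any given union of $j$ blocks is a uniformly random set of size $jb$. Also $\binom{kb}{jb}\ge\binom kj^b$, as one sees by choosing $j$ elements from each of $b$ disjoint sets of size $k$. Hence
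$$\mathbb P[\Pi,\Pi'\text{ conflict}]\le\sum_{j=1}^{\lfloor k/2\rfloor}\frac{\binom kj^2}{\binom{kb}{jb}}\le\sum_{j=1}^{\lfloor k/2\rfloor}\binom kj^{2-b}\le\frac{k^{3-b}}2 .$$

By the union bound, given fewer than $k^{b-3}$ such partitions, there is another that conflicts with none of them. We can therefore choose $\Pi_1,\dots,\Pi_Z$ one at a time with no conflicts. Then $\alpha_S\le1/Z$ for every nonempty proper $S$. Conversely, in any grouping, a block $S\ne\mathcal N$ has $\alpha_S\ge1/Z$. This proves both claims about $\delta$.

Within a block, $\sum_i1/M_i\le b/(2b)=1/2$. So Theorem 1(b) applies with $b$ users and $L=2b$. On coordinate $c$, user $i$ contributes an independent centered error of variance
$$\frac{L^2}{12M_i^2}=\frac1{12(K_i(c)-1)^2}.$$
Summing over $i$ and $c$ and dividing by $N^2$ gives $\sigma^2/3$. ∎

## Appendix D: Proof of Theorem 3

We assign to each set of users the error with which the complementary coalition can estimate its sum. These errors add over disjoint sets (Lemma 2). A user with a small alphabet forces a large error somewhere along every doubling chain of sets containing it (Lemmas 3 and 4). We then choose many disjoint sets of this kind.

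### D.1 Auxiliary lemmas

**Lemma 1.** *Every secure protocol is masking.*

*Proof.* Fix $A$ and $i\in A$. By security, the law of $(O_A,Y_{A\setminus\{i\}})$ is a function $F(\mathbf s)$ of $\mathbf s=\sum_{j\in A}\mathbf x_j$. This law does not involve $\mathbf x_i$. So $F$ is constant on $\mathbf t+[0,1]^m$ for every $\mathbf t\in[0,|A|-1]^m$.

Any two points of $[0,|A|]^m$ at sup-distance at most 1 lie in one such cube. Hence $F$ is constant. ∎

From now on, fix a masking protocol and put $D=N^2\mathcal E$. Random inputs are always independent of the keys. Write $\operatorname{mmse}(T\mid V)=\mathbb E\|T-\mathbb E[T\mid V]\|^2$, and define
$$v(A)=\sup\ \frac1m\operatorname{mmse}\Big(\sum_{i\in A}X_i\ \Big|\ V_A\Big).$$
The supremum is over all joint laws of the inputs $(X_i)_{i\in A}$. Each coordinate of the sum lies in $[0,|A|]$, so
$$v(A)\le|A|^2/4. \tag{3}$$

**Lemma 2.** *If $A_1,\dots,A_r$ are disjoint, then $\sum_tv(A_t)\le D$.*

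*Proof.* Give each $A_t$ an arbitrary input law, independently across $t$, and give all remaining users the input zero. Let $T_t$ be the sum of the inputs in $A_t$. Let $C$ be the collection of keys that are internal to none of the sets $A_t$.

The server's keys and the messages of the remaining users are functions of $C$. The pair $(T_t,Y_{A_t})$ is a function of $C$, the inputs in $A_t$ and the keys internal to $A_t$. These pairs are therefore conditionally independent given $C$. The estimate $N\hat{\mathbf x}$ is a function of $(C,Y_{A_1},\dots,Y_{A_r})$, so
$$mD\ge\operatorname{mmse}\Big(\sum_tT_t\ \Big|\ C,Y_{A_1},\dots,Y_{A_r}\Big)=\sum_t\operatorname{mmse}(T_t\mid C,Y_{A_t})\ge\sum_t\operatorname{mmse}(T_t\mid V_{A_t}).$$
The last step holds because $C$ is part of $O_{A_t}$. Now take the supremum over each input law. ∎

**Lemma 3.** *Let $\{i\}=A_0\subset A_1\subset\dots\subset A_k$ with $|A_j|=2^j$. Suppose that $\mu>0$ and that $v(A_j)\le\mu2^j$ for $0\le j\le k$. Then*
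$$\frac{2^k}{M_i}\le2^{20}\max\{\mu,\sqrt\mu\}.$$

*Proof.* Let $X_i$ be uniform on $[0,1]^m$ and let $B_1,\dots,B_k$ be uniform on $\{0,1\}^m$, all independent. Give the input $B_j$ to each of the $2^{j-1}$ users in $A_j\setminus A_{j-1}$. Give zero to the users outside $A_k$. The sum over $A_j$ is
$$T_j=X_i+\sum_{l=1}^j2^{l-1}B_l .$$
It is uniform on $[0,2^j]^m$. For $j\ge1$, the vector $B_j$ almost surely records which coordinates of $T_j$ are at least $2^{j-1}$.

*Step 1: the information from all scales adds up in $Y_i$.* Put $C_j=(O_{A_j},Y_{A_j\setminus\{i\}})$ and $H_j=H(Y_i\mid C_j)$. For $j\ge1$ we use three facts.

- $B_j$ is independent of $(Y_i,C_{j-1})$, which involves only keys and inputs in $A_{j-1}$.
- $C_j$ is a function of $(C_{j-1},B_j)$. Indeed, $O_{A_{j-1}}$ contains $O_{A_j}$ and every key held by a user in $A_j\setminus A_{j-1}$.
- $C_j$ is independent of $B_j$, because the protocol is masking.

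Applying them in this order,
$$H_{j-1}=H(Y_i\mid C_{j-1},B_j)\le H(Y_i\mid C_j,B_j)=H_j-I(B_j;Y_i\mid C_j)=H_j-I(B_j;V_{A_j}).$$
Also $H_k\le m\log M_i$, and $H_0\ge I(X_i;Y_i\mid O_{A_0})=I(X_i;V_{A_0})$. Therefore
$$m\log M_i\ \ge\ I(X_i;V_{A_0})+\sum_{j=1}^kI(B_j;V_{A_j}). \tag{4}$$

*Step 2: the scales $j\ge1$.* Let $\hat T_j=\mathbb E[T_j\mid V_{A_j}]$. Guess $B_j(c)=1$ exactly when $\hat T_j(c)\ge2^{j-1}$. A wrong guess requires
$$|T_j(c)-2^{j-1}|\le|T_j(c)-\hat T_j(c)|.$$
Let $\rho$ be the error probability averaged over the coordinates. For every $t>0$, uniformity of $T_j$ and Markov's inequality give
$$\rho\le\frac{2t}{2^j}+\frac{\mu2^j}{t^2}.$$
Taking $t=2^j(\mu2^{-j})^{1/3}$ yields $\rho\le3(\mu2^{-j})^{1/3}$.

The binary entropy function is concave, and its value at $\rho$ is at most $2\sqrt\rho$. Fano's inequality on each coordinate thus gives
$$\frac1mH(B_j\mid V_{A_j})\le f(j),\qquad f(t)=\min\big\{1,(1728\,\mu\,2^{-t})^{1/6}\big\}.$$
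Write $\log^+=\max\{0,\log\}$. Since $f$ is nonincreasing,
$$\sum_{j\ge1}f(j)\le\int_0^\infty f(t)\,dt\le\log^+(1728\mu)+6\log e .$$
As $H(B_j)=m$, we obtain
$$\frac1m\sum_{j=1}^kI(B_j;V_{A_j})\ge k-\log^+(1728\mu)-6\log e. \tag{5}$$

*Step 3: the scale $j=0$.* The vector $X_i$ has differential entropy zero, and $\operatorname{mmse}(X_i\mid V_{A_0})\le m\mu$. The Gaussian maximum-entropy bound and nonnegativity of mutual information give
$$\frac1mI(X_i;V_{A_0})\ge\frac12\log^+\frac1{2\pi e\mu}. \tag{6}$$

Combining (4), (5) and (6),
$$\frac{2^k}{M_i}\le e^6\max\{1,1728\mu\}\min\{1,\sqrt{2\pi e\mu}\}.$$
The right side is at most $1728e^6\mu$ if $1728\mu\ge1$, and at most $e^6\sqrt{2\pi e}\,\sqrt\mu$ otherwise. Both coefficients are less than $2^{20}$. ∎

Put $\Gamma=2^{23}$ and $d_i=N/(\Gamma M_i)$.

**Lemma 4.** *If $i\in P\subseteq\mathcal N$ and $|P|\ge N/4$, there is a set $A$ with $i\in A\subseteq P$ such that*
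$$v(A)\ge|A|\min\{d_i,d_i^2\}\qquad\text{and}\qquad v(A)\ge d_i^2 .$$

*Proof.* Let $k$ be the largest integer with $2^k\le|P|$, so that $2^k>N/8$. Choose a chain as in Lemma 3 inside $P$, and let $\mu=\max_jv(A_j)/2^j$. Then $\mu>0$, since otherwise Lemma 3 would apply with arbitrarily small parameters.

Lemma 3 gives $\max\{\mu,\sqrt\mu\}\ge d_i$, so $\mu\ge\min\{d_i,d_i^2\}$. A set $A$ of the chain attaining $\mu$ satisfies the first inequality.

If $d_i\le1$, the second inequality follows from the first. If $d_i>1$, then (3) gives $|A|^2/4\ge v(A)\ge|A|d_i$. Hence $|A|\ge4d_i$ and $v(A)\ge d_i^2$. ∎

### D.2 Proof of the theorem

Order the users so that $M_1\le\dots\le M_N$, and hence $d_1\ge\dots\ge d_N$. Let $h=\lceil N/2\rceil$, and start with the pool $\{h+1,\dots,N\}$.

For $i=1,2,\dots$, apply Lemma 4 to user $i$, with $P$ consisting of $i$ and the current pool. Call the resulting set $A_i$, and remove its members from the pool. Stop after the first step $r$ at which $r=h$ or $\sum_{i\le r}|A_i|>N/4$.

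Before each step, at most $N/4$ users have left the pool. Thus $|P|\ge\lfloor N/2\rfloor+1-N/4\ge N/4$, as Lemma 4 requires. The sets $A_i$ are disjoint, so Lemma 2 gives
$$D\ge\sum_{i\le r}d_i^2\qquad\text{and}\qquad D\ge\min\{d_r,d_r^2\}\sum_{i\le r}|A_i|. \tag{7}$$

**Case 1: $r=h$.** By the ordering and (7), $\sum_{i=1}^Nd_i^2\le2D$.

**Case 2: $r<h$ and $d_r\le1$.** By (7), $Nd_r^2\le4D$. Hence $\sum_{i=1}^Nd_i^2\le D+Nd_r^2\le5D$.

In both of these cases, letting $q\to\infty$ in the definition of $\Psi$ gives
$$\Psi\le\sum_i\frac1{M_i^2}=\frac{\Gamma^2}{N^2}\sum_id_i^2\le5\Gamma^2\mathcal E .$$

**Case 3: $r<h$ and $d_r>1$.** By (7), $Nd_r\le4D$. Take $q=M_r$. Since $M_i<q$ implies $i<r$,
$$\Psi\le\frac{\Gamma d_r}N+\frac{\Gamma^2}{N^2}\sum_{i<r}d_i^2\le(4\Gamma+\Gamma^2)\,\mathcal E .$$

In every case $\Psi\le5\Gamma^2\mathcal E\le2^{49}\mathcal E$. The statement about secure protocols follows from Lemma 1 and Theorem 1(a). ∎

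## Appendix E: Proof of Theorem 4

Let $D=N^2\mathcal E$, $\hat{\mathbf s}=N\hat{\mathbf x}$ and $\xi=(\xi_0,\dots,\xi_N)$. Define
$$\eta(D)=\inf_{0<\beta<1}\Big[\log\frac{1+\beta}{1-\beta}+\big(3D^{1/3}+D^{1/2}\big)\log\frac1\beta\Big].$$
Choosing $\beta$ small and then letting $D\to0$ shows that $\eta(D)\to0$.

**The entropy available for a user's own input.** Fix $i$. Let $X_i$ be uniform on $[0,1]^m$, and let $J$ be independent and uniform on $\{0,\dots,N-1\}^m$. Give every other user the input $J/(N-1)$. The total is then $T=J+X_i$. Put $\hat J=\lfloor\hat{\mathbf s}\rfloor$, coordinate by coordinate.

If $\hat J(c)\ne J(c)$, then $\operatorname{dist}(T(c),\mathbb Z)\le|\hat s(c)-T(c)|$. Averaged over $c$, this has probability at most $\inf_{t>0}(2t+D/t^2)=3D^{1/3}$. Moreover, almost surely,
$$|\hat J(c)-J(c)|\le\mathbf 1\{\hat J(c)\ne J(c)\}+|\hat s(c)-T(c)| .$$
So the average over $c$ of $\mathbb E|\hat J(c)-J(c)|$ is at most $3D^{1/3}+D^{1/2}$.

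Bound the entropy of each $\hat J(c)-J(c)$ by its cross-entropy with the law $\frac{1-\beta}{1+\beta}\beta^{|a|}$ on $a\in\mathbb Z$. Summing over $c$ gives $H(J\mid\hat{\mathbf s})\le m\eta(D)$.

Let $C=(\xi_0,Y_{\mathcal N\setminus\{i\}})$. By assumption, $C$ is independent of $J$. Also $C$ is a function of $(\xi,J)$, and $J$ is independent of $(\xi,Y_i)$. Hence
$$m\log M_i\ge H(Y_i\mid C)=I(J;Y_i,C)+H(Y_i\mid C,J)\ge m\big(\log N-\eta(D)\big)+H(Y_i\mid\xi). \tag{8}$$
The quantity $H(Y_i\mid\xi)$ does not depend on the inputs of the other users.

**From entropy to error.** Since $I(X_i;Y_i,\xi)\le H(Y_i\mid\xi)$, the Gaussian maximum-entropy bound gives
$$\operatorname{mmse}(X_i\mid Y_i,\xi)\ge m\,\gamma_m\,2^{-2H(Y_i\mid\xi)/m} \tag{9}$$
for $m\ge2$.

For $m=1$, fixing $\xi$ divides $[0,1]$ into cells according to the value of $Y_i$. Let $\lambda$ be the measure of the cell containing $X_i$. A uniform variable on a set of measure $\lambda$ has variance at least $\lambda^2/12$. By Jensen's inequality,
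$$\mathbb E\lambda^2\ge2^{2\mathbb E\log\lambda}=2^{-2H(Y_i\mid\xi)}.$$
So (9) also holds for $m=1$.

Now let all $N$ inputs be independent and uniform. Given $\xi$, the pairs $(X_i,Y_i)$ are independent. By (8) and (9),
$$D\ge\frac1m\sum_i\operatorname{mmse}(X_i\mid Y_i,\xi)\ge\gamma_m2^{-2\eta(D)}\sum_i\frac{N^2}{M_i^2}.$$
Dividing by $N^2$ gives the stated bound.

**The limit.** Suppose $N^2\sum_iM_i^{-2}\to0$. Then $\kappa^2\le N\sum_iM_i^{-2}\to0$, so Theorem 1(b) gives the error $(1+o(1))\frac1{12}\sum_iM_i^{-2}$. Any protocol that is at least this accurate has $D\to0$. Its error is therefore at least $(1-o(1))\gamma_m\sum_iM_i^{-2}$. ∎
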